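# BEYOND THE CUBE: A LOWER BOUND FOR LINEAR BILEVEL PROBLEMS WITH ONE LEADER VARIABLE

Claude

*Autonomous unpublished manuscript*

**Abstract** For every $n$ we construct a linear bilevel problem with one leader variable, $n+1$ follower variables and $n+2$ constraints that has at least $1.21^{\lfloor n/20480\rfloor}2^n$ strict local solutions. This exceeds by an exponential factor the count $2^n$ given by deformed cubes. For a suitable choice of starting points, the global algorithm of Campêlo and Scheimberg adds a cut at each of these solutions. The construction also gives $n$-dimensional polytopes with at most $2n$ facets and a planar projection with that many vertices. It further gives nondegenerate $n\times n$ bimatrix games of rank one with more than $2^n$ Nash equilibria for $n\ge 20480$, which answers a question of von Stengel. The gain in the base is very small, from $2$ to just over $2.00001$, and the optimal base is not determined.

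**Keywords:** Bilevel linear programming, parametric linear programming, shadows of polytopes, rank-one games.

## 1. INTRODUCTION

We study the number of local solutions of the problem

$$
\text{(LBP)}\qquad \max_{x,y}\ c_1^Tx+c_2^Ty\quad\text{s.t.}\quad x\ge0,\quad y\in\arg\max\{b^Ty: A_1x+A_2y\le a,\ y\ge0\},
$$

where $x\in\mathbb R^{n_1}$, $y\in\mathbb R^{n_2}$ and $a\in\mathbb R^m$. The optimality conditions of the follower contain $N=n_2+m$ complementarity conditions.

Campêlo and Scheimberg [4] solve (LBP) by alternating a local search with cuts on the objective value. They prove that the number of cuts is finite [4, proposition 12]. We ask what quantitative form this statement can take when $n_1=1$. This case is already NP-hard [15]. The follower then solves a linear program with one parameter, and the local solutions lie on its solution path.

Murty [12] gave a parametric program with $n$ variables and $n$ inequalities whose path has $2^n=2^{N/2}$ pieces. The same count appears in planar projections of deformed cubes [6, 7] and in the compact descriptions of regular polygons [3, 5]. The deformed products of Amenta and Ziegler [2] do not raise the base $\sqrt2$. To our knowledge, no larger base has been obtained with one parameter.

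The same barrier occurs for bimatrix games whose payoff matrices have a sum of rank one [10]. Their equilibria lie on the path of a parametric program [1]. Von Stengel [14] constructed nondegenerate $n\times n$ games of rank one with $2^n-1$ equilibria, and asked whether more than $2^n$ are possible. Without the rank condition this is possible for $n\ge6$ [13] and impossible for $n\le5$ [8].

Our aim is to show that the barrier can be passed. Let

$$
\kappa_n=1.21^{\lfloor n/20480\rfloor}\,2^n .
$$

We have $\kappa_n>2.00001^n$ for large $n$. We obtain games of rank one with at least $\kappa_n-1$ equilibria, projections with at least $\kappa_n$ vertices, and problems (LBP) with $n_1=1$, $N=2n+3$ and at least $\kappa_n$ strict local solutions. Thus the number of cuts in [4] has no bound of the form $2^{N/2}$ times a polynomial that holds for all starting points. If first level constraints are allowed, the Strong Exponential Time Hypothesis excludes this running time for every deterministic algorithm.

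Our building block is Murty's program, and our product operation is a block version of the matrix in [14]. The new ingredient is a cyclic arrangement of blocks, in which any block can be the first one in the order of significance.

Section 2 reduces the task to finding one suitable pair of subspaces. Section 3 constructs this pair. Section 4 derives the consequences for (LBP).

## 2. THEORETICAL PRELIMINARIES

### 2.1 AUXILIARY GAMES

We write $\mathbf 1$ for a vector of ones. To a game with $k\times l$ payoff matrices $(G,H)$ we associate the sets

$$
Y=\{(w,y)\ge0: w+Gy=\mathbf 1\},\qquad D=\{(u,v)\ge0: H^Tu+v=\mathbf 1\},
$$

both contained in $\mathbb R^k\times\mathbb R^l$. The game is *nondegenerate* if every point of $Y$ has at least $k$ positive entries and every point of $D$ has at least $l$.

**Definition 1** *A nondegenerate game is* **admissible** *if $G$ and $H$ are rational and nonnegative, $G$ has no zero column, $H$ has no zero row, and $G+H=\alpha\beta^T$ with rational vectors $\alpha,\beta>0$.*

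A *complementary pair* is a point of $Y\times D$ with $u^Tw+v^Ty=0$. We denote the number of such pairs by $\kappa(G,H)$. In an admissible game, a complementary pair consists of two vertices. It is determined by the support $J$ of $(w,y)$, which we call the support of the pair. The set $J$ has $k$ elements, and its complement is the support of $(u,v)$. One pair has $u=0$ and $y=0$. After normalization of $u$ and $y$, the others are exactly the Nash equilibria [8, section 3].

It is convenient to construct such games without fixing coordinates.

**Definition 2** *Let $\mathcal Y,\mathcal D$ be subspaces of $\mathbb R^N$. A set $J\subseteq\{1,\dots,N\}$ is* **regular** *if:*

*(1) the vectors of $\mathcal Y$ that vanish outside $J$ form a line, spanned by a vector that is positive on $J$;*

*(2) the vectors of $\mathcal D$ that vanish on $J$ form a line, spanned by a vector that is positive outside $J$.*

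The next statement adds control of the rank to the passage from polytopes to games in [13].

**Proposition 3** *Let $\dim\mathcal Y=l+1$ and $\dim\mathcal D=k+1$, with $k,l\ge1$ and $k+l=N$. Suppose that the bilinear form $s^Tz$ on $\mathcal D\times\mathcal Y$ has rank at most three, and that there are $\kappa\ge1$ regular sets. Then there is an admissible $k\times l$ game with $\kappa(G,H)\ge\kappa$.*

**Proof:** Counting dimensions in definition 2 gives $|J|\le k$ from (1) and $|J|\ge k$ from (2). We may therefore assume that $\{1,\dots,k\}$ is regular. The projection of $\mathcal Y$ on the last $l$ coordinates is then surjective, and so is the projection of $\mathcal D$ on the first $k$.

The hypotheses are preserved if we multiply the coordinates of $\mathcal Y$ by positive numbers and divide those of $\mathcal D$ by the same numbers. After such a scaling,

$$
\mathcal Y=\{(h\mathbf 1-Gy,\ y): h\in\mathbb R,\ y\in\mathbb R^l\},\qquad
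\mathcal D=\{(u,\ g\mathbf 1-H^Tu): g\in\mathbb R,\ u\in\mathbb R^k\}
$$

for some matrices $G,H$. The bilinear form becomes

$$h\mathbf 1^Tu+g\mathbf 1^Ty-u^T(G+H)y.$$

Its rank is two plus the rank of $u^T(G+H)y$ restricted to $\mathbf 1^Tu=\mathbf 1^Ty=0$. Hence $G+H=\alpha\beta^T+\mathbf 1\gamma^T+\delta\mathbf 1^T$ for some vectors $\alpha,\beta,\gamma,\delta$.

The two subspaces do not change when we add a matrix with equal rows to $G$, or a matrix with equal columns to $H$. So we may take $\gamma=0$ and $\delta=0$. We may also replace $G$ and $H$ by

$$
G+t\mathbf 1\beta^T+\tfrac{t^2}2\mathbf 1\mathbf 1^T
\qquad\text{and}\qquad
H+t\alpha\mathbf 1^T+\tfrac{t^2}2\mathbf 1\mathbf 1^T,
$$

whose sum is $(\alpha+t\mathbf 1)(\beta+t\mathbf 1)^T$. Taking $t$ large, we may assume that $G,H,\alpha,\beta$ are positive.

Now every nonzero nonnegative vector of $\mathcal Y$ has $h>0$, and every such vector of $\mathcal D$ has $g>0$. Each regular set $J$ thus gives a complementary pair. The columns of $[I\ G]$ indexed by $J$ are independent, since a dependence would give a nonzero vector of $\mathcal Y$ supported in $J$ with $h=0$. The same holds for the columns of $[H^T\ I]$ outside $J$. Both points are therefore basic solutions with positive basic variables, and they persist under small changes of the data.

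Finally, move $\alpha,\beta,G$ slightly to rational values and set $H=\alpha\beta^T-G$. If the game is degenerate, some square matrix formed by a submatrix of $G$ or $H^T$ and a column of ones is singular. Each of these finitely many determinants is a nonzero polynomial in $G$. So $G$ can be chosen to make the game nondegenerate. ■

### 2.2 PRODUCTS

Let $(G_i,H_i)$, $i=1,\dots,r$, be admissible games of sizes $k_i\times l_i$, with $G_i+H_i=\alpha_i\beta_i^T$. For an integer $R>1$, their *product* has the blocks

$$
G_{ij}=\begin{cases}R^{i+j}\alpha_i\beta_j^T& i<j,\\ R^{2i}G_i& i=j,\\ 0&i>j,\end{cases}
\qquad
H_{ij}=\begin{cases}0& i<j,\\ R^{2i}H_i& i=j,\\ R^{i+j}\alpha_i\beta_j^T&i>j.\end{cases}
$$

When every factor is the $1\times1$ game $(1,1)$, this is the game of [14].

**Proposition 4** *Let $\mathcal G$ be a finite set of admissible games. There are $R$ and $\mu>0$, depending only on $\mathcal G$, such that every product of games from $\mathcal G$ has the following properties:*

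*(1) It is admissible.*

*(2) The supports of its complementary pairs are exactly the sequences $(J_1,\dots,J_r)$ of such supports of the factors. In particular, $\kappa(G,H)=\prod_i\kappa(G_i,H_i)$.*

*(3) In each complementary pair, the positive entries of $(w_i,R^{2i}y_i)$ are at least $\mu$.*

**Proof:** The blocks of $G+H$ are $(R^i\alpha_i)(R^j\beta_j)^T$, so only nondegeneracy needs proof in (1). With $\bar y_i=R^{2i}y_i$ and $\bar u_i=R^{2i}u_i$, the equations of $Y$ and $D$ read

$$
w_i+G_i\bar y_i=\mathbf 1-\sum_{j>i}R^{i-j}\alpha_i\beta_j^T\bar y_j,\qquad
H_i^T\bar u_i+v_i=\mathbf 1-\sum_{j>i}R^{i-j}\beta_i\alpha_j^T\bar u_j. \tag{1}
$$

Nonnegative solutions satisfy $G_j\bar y_j\le\mathbf 1$ and $H_j^T\bar u_j\le\mathbf 1$. Hence all $\bar y_j,\bar u_j$ are bounded by a constant depending only on $\mathcal G$. The right-hand sides in (1) are therefore $\mathbf 1+O(1/R)$, uniformly in $r$.

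Consider a basis of $[I\ G_i]$ or of $[H_i^T\ I]$. By nondegeneracy, for the right-hand side $\mathbf 1$ either all basic variables are positive or one is negative. For large $R$ the same alternative holds for the right-hand sides in (1). In the first case the basic variables are at least some fixed $\mu>0$.

It follows that the support of each block of a nonnegative solution contains a feasible basis of the factor. This proves nondegeneracy. In a complementary pair, the two supports in block $i$ are disjoint and have at least $k_i$ and $l_i$ elements. So they are complementary feasible bases of the factor. Conversely, given such bases, we solve (1) for $i=r,\dots,1$ and obtain a complementary pair. This proves (2) and (3). ■

It now suffices to find one admissible game with $\kappa(G,H)>2^{(k+l)/2}$.

## 3. THE CONSTRUCTION

A block of Murty's program with twenty inequalities has $2^{10}$ states, and the numbers of states multiply along a chain of blocks. We modify the block so that it loses one state. In exchange, it can start a chain without receiving an input, in six different ways.

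We then place $p=2^{10}$ blocks on a cycle. The lost states cost a factor of about $1/e$ in total. The first block has $6$ states instead of $2^{10}$, but it can be chosen in $2^{10}$ ways. The last block loses half of its states. The net factor is about $3/e>1$.

### 3.1 THE BLOCK

For $i=1,\dots,10$ we set

$$
\nu_i=4^{10-i},\qquad \pi_i=2^{11-i}-1,\qquad (o_1,\dots,o_{10})=(0,0,0,2,4,6,1,3,5,7).
$$

Let $C=\nu_1+\nu_2+\nu_3$ and $\theta=(6+\frac1{64})/(1+C)$, so that $0<\theta<1$. For $\xi\in\mathbb R^{10}$ and $h,X\in\mathbb R$, define

$$
V(\xi)=\sum_{i=1}^{10}\nu_i\xi_i,\qquad U(\xi)=\sum_{i=4}^{10}\nu_i\xi_i,\qquad \Lambda(\xi)=\theta V(\xi)-2\sum_{i=1}^{10}\xi_i,
$$

$$
\varphi_i(\xi,h,X)=\pi_ih-X-\xi_i-2\sum_{i'>i}\xi_{i'}.
$$

A *state* selects some of the twenty linear forms $\xi_i,\varphi_i$, which we call *tight*. We use three kinds of states.

- An *ordinary* state is given by a nonempty $T\subseteq\{1,\dots,10\}$. Its ten tight forms are $\varphi_i$ for $i\in T$ and $\xi_i$ for $i\notin T$.
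- A *final* state is given by a nonempty $T\subseteq\{1,\dots,9\}$. Its eleven tight forms are $\varphi_i$ for $i\in T\cup\{10\}$ and $\xi_i$ for $i\notin T$.
- An *initial* state is given by $\omega\in\{1,\dots,6\}$. Its five tight forms are the $\xi_i$ with $o_i\notin\{0,\omega,\omega+1\}$.

There are $1023$ ordinary, $511$ final and $6$ initial states.

**Lemma 5** *In each of the following cases the solutions $(\xi,h,X)$ form a line. The line is spanned by a point at which $V$ and all non-tight forms are positive.*

*(1) The tight forms of an ordinary state vanish and $X=0$.*

*(2) The tight forms of a final state vanish.*

*(3) The tight forms of an initial state vanish, $\xi_1=\xi_2=\xi_3=U(\xi)$, $h=2V(\xi)$ and $X=\Lambda(\xi)=0$.*

*In cases (1) and (2), this point also satisfies $2V(\xi)-h>0$.*

**Proof:** **(1), (2)** Let $t_i=X+2\sum_{i'>i}\xi_{i'}$, so that $\xi_i+\varphi_i=\pi_ih-t_i$. We have $X=0$ in case (1) and $X=h$ in case (2). Given $h$, the equations determine $\xi_{10},\dots,\xi_1$ successively. So the solutions form a line.

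Take $h=1$. We claim that $0\le t_i\le\pi_i-1$, for $i\le10$ in case (1) and for $i\le9$ in case (2). The starting values are $t_{10}=0$ and $t_9=1$, respectively. If the claim holds for $i$, then $t_{i-1}$ equals $t_i$ or $2\pi_i-t_i$. Both lie in $[0,2\pi_i]=[0,\pi_{i-1}-1]$, which proves the claim.

Thus every non-tight form is at least $1$. Since $T\neq\emptyset$, we get $V\ge1$ and $2V-h\ge1$.

**(3)** The equations $\xi_1=\xi_2=\xi_3=U$ give $V=(1+C)U$ and

$$
\Lambda(\xi)=\sum_{i=4}^{10}\Big(\frac{\nu_i}{64}-2\Big)\xi_i .
$$

The coefficient is positive for $i=4,5,6$, where $o_i$ is even. It is negative for $i=7,\dots,10$, where $o_i$ is odd. The two non-tight variables in this sum therefore have coefficients of opposite signs. Hence $\Lambda=0$ defines a line on which both can be taken positive. Then $\xi_1,\xi_2,\xi_3$ and $V$ are positive, and

$$\varphi_i\ge2V-2\sum_{i'}\xi_{i'}=(2-\theta)V>0.\qquad ■$$

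For the dual side we substitute $h=2V(\xi)$ and $X=\Lambda(\xi)$. This turns $\varphi_i$ into the following form on $\mathbb R^{10}$:

$$
\varphi_i^0(\xi)=(2\pi_i-\theta)V(\xi)+\xi_i+2\sum_{i'<i}\xi_{i'}.
$$

**Lemma 6** *For every $T\subseteq\{1,\dots,10\}$, the forms $\varphi_i^0$ $(i\in T)$ and $\xi_i$ $(i\notin T)$ are a basis of the linear forms on $\mathbb R^{10}$. All coordinates of $V$ in this basis are positive.*

**Proof:** Let $\psi_i=\xi_i+2\sum_{i'<i}\xi_{i'}$ for $i\in T$, and $\psi_i=\xi_i$ otherwise. These forms are a triangular basis. We have $V=\sum_i\sigma_i\psi_i$, where

$$
\sigma_i=\nu_i-2\sum_{i'\in T,\ i'>i}\sigma_{i'}.
$$

As $2\sum_{i'>i}\nu_{i'}<\nu_i$, downward induction gives $0<\sigma_i\le\nu_i$.

The same combination of the forms in the statement equals

$$\Big(1+\sum_{i\in T}\sigma_i(2\pi_i-\theta)\Big)V,$$

which is a positive multiple of $V$. Their span thus contains $V$, and hence every $\psi_i$. Both assertions follow. ■

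### 3.2 THE CYCLE

Let $p=1024$ and $\Xi=(\xi^0,\dots,\xi^{p-1})\in\mathbb R^{10p}$. The block indices $j\pm1$ are read modulo $p$. The construction has two parameters, $L>0$ and $\rho\in[0,1)$. We will first choose $L$ large, and then $\rho$ positive and small.

The equations

$$
h_j=2V(\xi^j)-\rho^2V(\xi^{j-1}),\qquad X_j=\Lambda(\xi^j)+\rho X_{j-1} \tag{2}
$$

determine $h_j$ and $X_j$ as linear forms in $\Xi$, continuously in $\rho$. For $i\le9$ we set $e_{j,i}=\xi_i^j$ and $f_{j,i}=\varphi_i(\xi^j,h_j,X_j)$. For $i=10$ we set

$$
e_{j,10}=\xi^j_{10}+\rho^{2p}\xi_1^{j+1},\qquad f_{j,10}=\varphi_{10}(\xi^j,h_j,X_j)-\rho^{2p}\xi_1^{j+1}. \tag{3}
$$

Let $\Phi(\Xi)\in\mathbb R^{20p}$ be the vector of all forms $e_{j,i},f_{j,i}$. The map $\Phi$ is injective, since the $e_{j,i}$ determine $\Xi$.

For $i=1,2,3$ and for a polynomial $q$ of degree at most two, define

$$
E_i(\Xi)=\sum_{j=0}^{p-1}\big(\xi_i^j-U(\xi^j)\big),\qquad
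W_q(\Xi)=\sum_{j=0}^{p-1}\sum_{i=1}^{10}q(Lj+o_i)\,\nu_i\,\xi_i^j .
$$

Our subspaces are

$$
\begin{aligned}
\mathcal Y&=\{\Phi(\Xi): E(\Xi)=0\},\\
\mathcal D&=\{s\in\mathbb R^{20p}: s^T\Phi=W_q+\lambda^TE\ \text{ for some } q \text{ and } \lambda\in\mathbb R^3\text{ with }\lambda_1-5\lambda_2+4\lambda_3=0\}.
\end{aligned}
$$

The equality defining $\mathcal D$ is an identity of linear forms in $\Xi$.

We will use the following computation twice. Suppose that the coefficients of $\xi_1^j,\xi_2^j,\xi_3^j$ in $W_q+\lambda^TE$ vanish for some $j$. Then $\lambda_i=-\nu_iq(Lj)$, and for $i\ge4$ the coefficient of $\xi_i^j$ is

$$
\nu_i\,\hat q(o_i),\qquad\text{where}\quad \hat q(\tau)=q(Lj+\tau)+Cq(Lj). \tag{4}
$$

Conversely, $\hat q$ determines $q$ through $q(Lj+\tau)=\hat q(\tau)-\frac C{1+C}\hat q(0)$.

**Proposition 7** *We have $\dim\mathcal Y=10p-3$ and $\dim\mathcal D=10p+5$. The form $s^Tz$ on $\mathcal D\times\mathcal Y$ has rank at most three.*

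**Proof:** The forms $E_1,E_2,E_3$ are independent and $\Phi$ is injective. This gives $\dim\mathcal Y$.

If $W_q+\lambda^TE=0$, then $\hat q$ has seven roots by (4), so $q=0$ and $\lambda=0$. The forms allowed in the definition of $\mathcal D$ thus make up a space of dimension five. The map $s\mapsto s^T\Phi$ is onto the linear forms on $\mathbb R^{10p}$, with a kernel of dimension $10p$. This gives $\dim\mathcal D$.

The same argument shows that $q$ depends linearly on $s\in\mathcal D$. For $z=\Phi(\Xi)\in\mathcal Y$ we have $s^Tz=W_q(\Xi)$, and $q$ has three coefficients. ■

A *configuration* assigns an initial state to some block $j_0$, a final state to block $j_0-1$, and ordinary states to all other blocks. In block $j$, the forms $e_{j,i},f_{j,i}$ are called tight when $\xi_i,\varphi_i$ are tight, respectively. We denote by $J$ the set of all non-tight forms. The number of tight forms is

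$$5+11+10(p-2)=10p-4.$$

The next two proofs use the same elementary fact. Let a matrix depend continuously on $\rho$ and have one more column than it has rows. If its kernel is a line at $\rho=0$, then its kernel is a line for small $\rho$, with a generator that is continuous in $\rho$.

**Proposition 8** *For all sufficiently small $\rho>0$, the set $J$ of every configuration satisfies condition (1) of definition 2.*

**Proof:** The definition of $\mathcal Y$ is invariant under rotation of the blocks, so we may assume $j_0=0$. We treat $h_j$ and $X_j$ as unknowns and substitute

$$(\xi^j,h_j,X_j)=\rho^{2j}(\bar\xi^j,\bar h_j,\bar X_j),\qquad j=0,\dots,p-1.$$

Equations (2) and $E=0$ become

$$
\begin{gathered}
2V(\bar\xi^j)-\bar h_j=V(\bar\xi^{j-1}),\qquad \bar X_{j-1}=\rho\big(\bar X_j-\Lambda(\bar\xi^j)\big)\qquad(1\le j\le p-1),\\
\bar h_0=2V(\bar\xi^0)-\rho^{2p}V(\bar\xi^{p-1}),\qquad \bar X_0=\Lambda(\bar\xi^0)+\rho^{2p-1}\bar X_{p-1},\\
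\sum_{j}\rho^{2j}\big(\bar\xi_i^j-U(\bar\xi^j)\big)=0\qquad(i=1,2,3).
\end{gathered}
$$

After division by $\rho^{2j}$, the forms of block $j$ are $\bar\xi_i^j$ and $\varphi_i(\bar\xi^j,\bar h_j,\bar X_j)$, apart from the extra terms in (3). These terms become $\pm\rho^{2p+2}\bar\xi_1^{j+1}$ for $j<p-1$, and $\pm\rho^2\bar\xi_1^0$ for $j=p-1$.

Setting the tight forms to zero, we obtain in total $12p-1$ homogeneous equations in $12p$ unknowns. Their coefficients are polynomials in $\rho$.

Consider this system at $\rho=0$. Block $0$ is subject to case (3) of lemma 5, blocks $1,\dots,p-2$ to case (1), and block $p-1$ to case (2). Each block therefore lies on a line. The remaining equations are

$$2V(\bar\xi^j)-\bar h_j=V(\bar\xi^{j-1}),\qquad 1\le j\le p-1.$$

By lemma 5, they fix the scale of block $j$ as a positive multiple of the scale of block $j-1$.

So the kernel is a line, spanned by a point at which all non-tight forms are positive. This persists for small $\rho>0$, simultaneously for the finitely many configurations. ■

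**Proposition 9** *There is $L$ such that, for all sufficiently small $\rho>0$, the set $J$ of every configuration satisfies condition (2) of definition 2.*

**Proof:** Let $s$ vanish on $J$. Denote by $s_e$ and $s_f$ its entries at the tight forms $e_{j_0-1,10}$ and $f_{j_0-1,10}$. We consider the system

$$
s^T\Phi=W_q+\lambda^TE,\qquad s_e=s_f. \tag{5}
$$

It has $10p+1$ homogeneous equations in the $10p+2$ unknowns $(s,q,\lambda)$.

We first show that for $\rho>0$ it describes the vectors of $\mathcal D$ that vanish on $J$. Evaluate the first identity of (5) at the point with $\xi^{j_0}=(1,-5,4,0,\dots,0)$ and all other blocks zero. There $V$, $U$ and $\Lambda$ vanish in every block. Hence all $h_j$ and $X_j$ vanish, and $W_q=0$ because $o_1=o_2=o_3$. The only tight forms that do not vanish are $e_{j_0-1,10}$ and $f_{j_0-1,10}$. We obtain

$$
\rho^{2p}(s_e-s_f)=\lambda_1-5\lambda_2+4\lambda_3 .
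$$

So $s_e=s_f$ is equivalent to the condition on $\lambda$ in the definition of $\mathcal D$.

We now solve (5) at $\rho=0$. The forms of block $j$ are then $\xi_i^j$ and $\varphi_i^0(\xi^j)$, and the identity splits into one identity per block.

*The initial block.* The coefficients of the five non-tight variables must vanish. By (4) with $j=j_0$,

$$\hat q(\tau)=t(\tau-\omega)(\tau-\omega-1)$$

for a scalar $t$, which determines $q$ and $\lambda$. The entries of $s$ at the tight forms of this block are $\nu_i\hat q(o_i)$. They are positive for $t=1$.

Fix $t=1$. The vector $\lambda$ and the polynomial $\tau\mapsto q(Lj_0+\tau)$ do not depend on $L$. Let $\chi_j$ be the restriction of $W_q+\lambda^TE$ to a block $j\ne j_0$. Since $q$ is monic,

$$
\frac{\chi_j}{L^2(j-j_0)^2}\longrightarrow V\qquad\text{as } L\to\infty .
$$

By lemma 6 we can fix $L$ so large that $\chi_j$ has positive coordinates in all $2^{10}$ bases of that lemma, for all $j_0$, $\omega$ and $j\neq j_0$.

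*An ordinary block.* The tight forms are one of these bases. So the entries of $s$ are unique and positive.

*The final block.* The eleven tight forms are the union of the bases given by $T$ and by $T\cup\{10\}$. Let $s'$ and $s''$ be the representations of $\chi_j$ in these two bases. The set of all representations is the line through $s'$ and $s''$. The difference $s_e-s_f$ is positive at $s'$ and negative at $s''$. It therefore vanishes at exactly one point of the line. This point lies strictly between $s'$ and $s''$, so all its eleven entries are positive.

Thus (5) has exactly one solution with $t=1$ at $\rho=0$. Its solutions form a line, and the generator is positive on all tight forms. This persists for small $\rho>0$, simultaneously for all configurations. ■

### 3.3 COUNTING

**Theorem 10** *(1) There is an admissible $10244\times10236$ game with $\kappa(G,H)>1.1\cdot2^{10240}$.*

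*(2) For every $n\ge1$ there is an admissible $n\times n$ game with $\kappa(G,H)\ge\kappa_n$, whose entries have $O(n)$ bits. In particular, for every $n\ge20480$ there is a nondegenerate $n\times n$ game of rank one with more than $2^n$ Nash equilibria.*

**Proof:** **(1)** Different configurations have different sets $J$. By propositions 8 and 9, there are at least $1024\cdot6\cdot511\cdot1023^{1022}$ regular sets. The ratio of this number to $2^{10240}=1024^{1024}$ is

$$
6\cdot\frac{511}{1024}\Big(1-\frac1{1024}\Big)^{1022}>\frac{6\cdot511}{1024\,e}>1.1 .
$$

By proposition 7, we can apply proposition 3 with $k=10p+4$ and $l=10p-4$.

**(2)** If $(G,H)$ is the game in (1), then $(H^T,G^T)$ is admissible and has the same number of complementary pairs. The $1\times1$ game $(1,1)$ is admissible and has two.

Write $n=20480r+r'$ with $0\le r'<20480$. Apply proposition 4 to $r$ copies of each of the first two games and $r'$ copies of the third. The product is an $n\times n$ game with at least $1.21^r2^n$ complementary pairs. Its entries have $O(n)$ bits, because the factors and $R$ are fixed. ■

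## 4. CONSEQUENCES FOR ALGORITHMS

### 4.1 THE PATH OF THE FOLLOWER

We use the relation between games of rank one and parametric programs [1] in the following form. For an admissible game and $x\ge0$, consider

$$
\mathrm{LP}(x)\qquad \max\{-\mathbf 1^Ty:\ \alpha x-Hy\le\mathbf 1,\ y\ge0\}.
$$

Its dual is equivalent to maximizing $x\,\alpha^Tu-\mathbf 1^Tu$ over $D$.

**Proposition 11** *Problem $\mathrm{LP}(x)$ has a unique solution $y(x)$, which is continuous and piecewise affine in $x$. The function $\Delta(x)=x-\beta^Ty(x)$ has exactly $\kappa(G,H)$ zeros, and its last piece has nonzero slope. At each zero the dual solution is unique, and different zeros have different dual solutions.*

**Proof:** The problem is feasible because $H\ge0$ has no zero row, and its objective is bounded above by zero. Every vertex of $D$ is nondegenerate, so the primal solution is unique. Each optimal basis gives an affine formula for $y(x)$ on a closed interval. This proves the first assertion.

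The slack vector is

$$w(x)=\mathbf 1-Gy(x)-\alpha\Delta(x).$$

If $\Delta(x)=0$, then $(w(x),y(x))$ belongs to $Y$ and forms a complementary pair with every dual solution. Conversely, a complementary pair is primal and dual optimal for $x=\beta^Ty$, and then $\Delta(x)=0$. Either point of a complementary pair determines the other. This gives the number of zeros and the last assertion.

Suppose that the last piece of $\Delta$ has slope zero. The slopes $y'$ and $w'$ on this unbounded piece satisfy $y'\ge0$, $\beta^Ty'=1$ and $w'=-Gy'\ge0$. This is impossible, because $G\ge0$ has no zero column. ■

**Theorem 12** *For every $n\ge2$ there is an $n$-dimensional polytope with at most $2n$ facets that has a planar projection with at least $\kappa_n$ vertices.*

**Proof:** Take the game of theorem 10(2), the polytope $\{u\ge0:H^Tu\le\mathbf 1\}$ and the map $u\mapsto(\alpha^Tu,\mathbf 1^Tu)$. By proposition 11, at least $\kappa_n$ different points of the polytope are unique maximizers of linear functions of these two coordinates. Their images are different vertices of the projection. ■

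### 4.2 THE GLOBAL ALGORITHM

We recall what we need from [4, algorithms 1 and 2]. Let

$$
Z=\{(x,y,w)\ge0:A_1x+A_2y+w=a\},\qquad S=\{(0,v,u)\ge0:A_2^Tu-v=b\},
$$

and let $c=(c_1,c_2,0)$. A point $z\in Z$ is feasible for (LBP) exactly when $s^Tz=0$ for some $s\in S$. The penalized objective is $F_M(z,s)=c^Tz-Ms^Tz$, where $M$ is treated as arbitrarily large.

The global algorithm keeps a set $\tilde Z$, initially $Z$. In each iteration it takes a starting point $\hat z\in\tilde Z$, whose choice is left open. It finds a maximizer $\hat s$ of $F_M(\hat z,\cdot)$ on $S$, and then maximizes $F_M(\cdot,\hat s)$ on $\tilde Z$. If this does not improve on $\hat z$, then $(\hat z,\hat s)$ is an equilibrium point. If moreover $\hat s^T\hat z=0$, the next iteration uses the cut

$$\tilde Z=\{z\in Z:c^Tz\ge c^T\hat z+\varepsilon\}.$$

**Theorem 13** *For every $n\ge1$ there is a problem (LBP) with $n_1=1$, $n_2=n+1$ and $m=n+2$, of size polynomial in $n$ and with finite optimal value, such that:*

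*(1) it has at least $\kappa_n$ strict local solutions;*

*(2) for every $\varepsilon\in(0,1]$, there is a choice of starting points for which the global algorithm of [4] makes at least $\kappa_n$ cuts.*

**Proof:** Take the game of theorem 10(2), and let $x_1<\dots<x_\kappa$ be the zeros of $\Delta$. By Cramer's rule, these zeros and the slopes of $\Delta$ are rationals of polynomial size. So there is an integer $K$ of polynomial size such that $K(x_{j+1}-x_j)\ge1$ for all $j$, and every nonzero slope exceeds $1/K$ in absolute value.

The follower solves $\mathrm{LP}(x)$ with an additional variable $t\ge0$ of cost zero and the two constraints $\pm(x-\beta^Ty)\le t$. The leader maximizes $K(x-Kt)$. The feasible points are those with $x\ge0$, $y=y(x)$ and $t\ge|\Delta(x)|$. The optimal value is finite, since the last slope of $\Delta$ is nonzero.

**(1)** As $\Delta$ has finitely many zeros, the pieces adjacent to a zero have nonzero slope. Hence $x-K|\Delta(x)|<x_j$ for all $x\ne x_j$ near $x_j$. So each $(x_j,y(x_j),0)$ is a strict local solution.

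**(2)** Let $z^j\in Z$ correspond to the $j$-th of these solutions. Suppose that $z^j\in\tilde Z$, and choose $\hat z=z^j$. Since $z^j$ is feasible for (LBP), we have $\hat s^Tz^j=0$.

The set $\{z\in\tilde Z:\hat s^Tz=0\}$ is convex and consists of feasible points. The local solution $z^j$ therefore maximizes $c^Tz$ on it. By linear programming duality, $z^j$ maximizes $F_M(\cdot,\hat s)$ on $\tilde Z$ for all large $M$.

Thus the algorithm makes a cut at $z^j$. The point $z^{j+1}$ satisfies this cut, because $c^Tz^{j+1}\ge c^Tz^j+1$. The claim follows by induction. ■

### 4.3 ARBITRARY ALGORITHMS

As in [4], we write (LBP1) for the problem with additional linear constraints on $(x,y)$ in the first level. These constraints create no complementarity conditions and are not counted in $N$.

The Strong Exponential Time Hypothesis [9] states the following. For every $\delta>0$ there is a clause width for which satisfiability of formulas in $g$ variables cannot be decided in time $O(2^{(1-\delta)g})$.

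**Theorem 14** *Assume this hypothesis, and let $1\le\gamma<\sqrt2\cdot2^{1/163840}$. No deterministic algorithm decides the feasibility of (LBP1) with $n_1=1$ in time $\gamma^N$ times a polynomial in the input size.*

**Proof:** Let $\Gamma$ be a product of eight copies of the game in theorem 10(1). It has $k+l=163840$. Since $1.1^8>2$, it has more than $2^{81921}$ complementary pairs. Fix a map from their supports onto $\{0,1\}^{81921}$.

Given a formula of fixed clause width in $g$ variables, split the variables into $r=\lceil g/81921\rceil$ groups of size at most $81921$. Let the follower solve $\mathrm{LP}(x)$ for the product of $r$ copies of $\Gamma$, and impose $x=\beta^Ty$ in the first level. By propositions 4 and 11, the feasible points correspond to the sequences $(J_1,\dots,J_r)$ of supports. These sequences encode all truth assignments.

For a support $J$ of $\Gamma$, let $\sigma_{i,J}$ be the sum of the entries of $(w_i,R^{2i}y_i)$ outside $J$. This is an affine function of $(x,y)$. At a feasible point it is zero if $J_i=J$. Otherwise it is at least $\mu$, since all supports have the same size.

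Consider a clause, and let $I$ be the set of groups that it meets. For each choice $(J'_i)_{i\in I}$ of supports that falsifies the clause, add the first level constraint

$$\sum_{i\in I}\sigma_{i,J'_i}\ge\mu.$$

There is a bounded number of these constraints per clause. The resulting instance is built in polynomial time, has $N=163840r$, and is feasible exactly when the formula is satisfiable.

Since $\gamma^{163840}<2^{81921}$, the supposed algorithm would decide satisfiability in time $O(2^{(1-\delta)g})$, with $\delta>0$ independent of the clause width. This contradicts the hypothesis. ■

**Remark:** Every strict local solution of (LBP) is the unique maximizer of $c^Tz$ on a face $\{z\in Z:s^Tz=0\}$, where $s$ is a vertex of $S$. By the upper bound theorem [11], $S$ has $O(1.62^N)$ vertices. The exponential growth rate in $N$ of the largest number of strict local solutions with one leader variable is therefore greater than $\sqrt2$ and at most $1.62$. We do not know its value, and we have not tried to minimize the size of the example. Theorem 13(2) uses the freedom in the choice of starting points. It makes no claim about the particular dual simplex restart suggested in [4].
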